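# Conditional Hardness of Building Task Cascades from Few Labels: Weak Agnostic Learning of Sparse Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A task cascade answers a query over a document collection with a sequence of cheap tasks, selected from a pool of candidates using a small number of labels from an expensive oracle. Suppose that $k$ of the $n$ candidates form a cascade that agrees with the oracle on 99% of the documents. Exhaustive search finds a comparable cascade from $O(k\log n)$ labels. We ask whether an efficient algorithm can do so from $\mathrm{poly}(k,\log n)$ labels.

We show that it cannot, assuming that the known trade-off between time and equations for random noisy XOR of constant arity is optimal up to a constant factor in an exponent. Under the subexponential form of this assumption, no polynomial-time algorithm with $\mathrm{poly}(k,\log n)$ labels can guarantee even 51% accuracy, **whatever kind of predictor it outputs**. This holds even when the accurate cascade is a disjunction. Thus disjunctions cannot be weakly learned attribute-efficiently under any positive constant rate of adversarial label noise. Under the exponential form of the assumption, learners with $\mathrm{poly}(k)\log n$ labels fail at a noise rate polynomially small in $k$, even in time $n^{k^{0.99}}$. Our results concern pools much larger than the number of labels, and do not apply to learners with $\mathrm{poly}(n)$ labels.

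## 1 Introduction

Data systems now let users filter documents by asking a large language model (LLM) a question about each one. Since the most accurate model, the *oracle*, is expensive, these systems look for cheaper plans that match it on a target fraction of the documents. Shankar, Zeighami and Parameswaran [27] propose *task cascades*: sequences of cheap tasks, each of which either answers or passes the document on. Their optimizer generates a pool of candidate tasks, labels a small development set with the oracle, and assembles a cascade greedily. The following is the simplest use of this framework.

**Example 1 (Compliance Review).** An auditor wants to find the emails that discuss an undisclosed deal. Each candidate task looks for one sign, such as a code name or a phrase, and answers True if it finds it. An email showing none of the selected signs is answered False. There are a great many possible signs, and a short list of them matches the oracle on 99% of the emails.

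The cascade in Example 1 is a disjunction of $k$ out of $n$ candidates. If it were perfectly accurate, greedy set cover [18] or Winnow [22] would efficiently learn an accurate predictor from about $k\log n$ labels. Learners that need only $\mathrm{poly}(k,\log n)$ labels are called *attribute-efficient*. This property is what allows an optimizer to enlarge its pool while keeping the development set small. Cheap tasks are seldom perfect, however, so we need to know whether the property survives 1% disagreement with the oracle.

**Prior Work and Limitations.** Optimal cascade assembly is shown to be NP-hard in [27], by a reduction from Min-Sum Set Cover. That problem has a 4-approximation [15], so the reduction leaves room for a nearly optimal algorithm. It also says nothing about the number of labels.

In learning theory, our question is one of *agnostic* learning [20]. Winnow's error can be bounded by $O(k)$ times that of the best disjunction [23, 2]. Blum [5] asked what ratio is achievable, and whether disjunctions can be weakly learned under a small constant rate of adversarial noise. Reaching 51% accuracy when 99% is possible is NP-hard if the output must be a disjunction [16] or a halfspace [17]. A system is free to output something else, such as a longer cascade, a router or a trained model. For unrestricted outputs, the hardness results we know of exclude only an excess error that vanishes as $n$ grows [20, 10, 11].

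**Hardness for Every Predictor.** We prove conditional hardness for the full gap, 99% against 51%, for attribute-efficient learners with unrestricted output. The assumption concerns random noisy XOR equations with a constant number of variables each (Assumption 1). We use it to build collections whose labels are almost perfectly explained by a short disjunction, yet look like independent coin flips to any efficient algorithm.

**Challenges.** A reduction must let a single OR recover the value of a long parity, although no small set of tasks may reveal it. Two ideas make this possible.

- **Decoding by choice.** We encode each label in many equations and split each equation into shares. A task inspects one share of every equation, which alone says nothing about the label. The OR over all choices of shares reveals it.
- **Aligning the equations.** With independent equations, these choices would require more tasks than there are documents. We correlate the equations so that every choice of shares falls in one of a few small windows of the secret variables. Each equation on its own remains uniformly random, which is all the reduction needs.

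Our contributions are as follows.

1. We give an unconditional reduction from noisy XOR to detecting an accurate short disjunction (Lemmas 2 and 3).
2. Under the subexponential form of Assumption 1, we rule out polynomial-time weak agnostic learning from $\mathrm{poly}(k,\log n)$ labels, at every positive constant noise rate.
3. Under the same assumption, we exhibit collections of size $(k\log n)^C$, for any constant $C$, on which an efficient system needs the oracle for about 80% of the documents to meet a 90% target. On these collections, a cascade of $k$ tasks is 99% accurate with no oracle calls.
4. Under the exponential form, we show that learners with $\mathrm{poly}(k)\log n$ labels must lose a factor $k^{\Omega(1)}$ in error, even in time $n^{k^\beta}$ for any fixed $\beta<1$. For comparison, Winnow loses $O(k)$, and exhaustive search takes time about $n^k$.

Section 2 states the problem and the main theorem. Section 3 constructs the instances, and Section 4 proves the theorem. Section 5 derives the consequences for optimizers and learners. Section 6 covers related work.

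## 2 Problem Setup and Approach

### 2.1 Setup

**Problem Setting.** An *instance* consists of a table $X\in\{0,1\}^{M\times n}$ and oracle labels $y\in\{0,1\}^M$. Rows are documents and columns are candidate tasks, with their confidence thresholds fixed. An entry 1 means that the task *accepts* the document and answers True. An entry 0 means that it passes the document on.

A *one-class cascade* runs a set $S$ of candidates and answers False if none accepts. It computes the monotone disjunction of the columns in $S$. Its *error* is the fraction of documents on which it disagrees with $y$. Restricting the promised cascade to this form only strengthens a lower bound.

An *optimizer* is a randomized algorithm that receives all of $X$, queries entries of $y$ adaptively, and outputs a prediction for every document. It pays nothing for running candidate tasks, and it may form its predictions in any way. Logarithms are base 2 unless written $\ln$.

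**Noisy XOR.** A random $\kappa$-XOR equation on $N$ variables consists of a uniformly random tuple $(u_1,\dots,u_\kappa)$ of distinct *addresses* in $[N]$ and a bit $v$. Tuples are independent across equations.

- In the *planted* case, all equations share a uniform secret $z\in\{0,1\}^N$, and $v=z[u_1]\oplus\dots\oplus z[u_\kappa]\oplus e$. The noise bits $e$ are independent and equal 1 with probability $\nu$.
- In the *null* case, the bits $v$ are independent and uniform.

The *advantage* of a test is the absolute difference between its acceptance probabilities in the two cases.

**Assumption 1.** There are a noise rate $\nu\in(0,1/2)$ and an integer $A\ge2$ such that, for every fixed $\kappa\ge A$, every randomized test with $\lfloor N\Delta^{\kappa/A}\rfloor$ equations and running time $2^{N/\Delta}$ has advantage $o(1)$ as $N\to\infty$. We use two forms:

- **(S)**, the subexponential form: this holds for $\Delta=N^\eta$, for every fixed $\eta\in(0,1)$.
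- **(E)**, the exponential form: this holds for every constant $\Delta$ that is sufficiently large in terms of $\kappa$.

Hardness assumptions for random XOR go back to Feige [14] and Alekhnovich [1]. The best known algorithms need about $N\Delta^{\kappa/2-1}$ equations to run in time $\exp(\widetilde O(N/\Delta))$ [24, 25]. Sum-of-squares lower bounds for refutation match this curve up to logarithmic factors, including at constant $\Delta$ [21]. Assumption 1 asks only for some constant fraction of the exponent $\kappa/2-1$.

**Main Result.** A sequence of distributions over instances, with $n,M\to\infty$, is *$(k,\varepsilon,T)$-hard* if both of the following hold.

1. With probability $1-o(1)$, some one-class cascade of $k$ tasks has error at most $\varepsilon$.
2. There is a *null* distribution, in which $y$ is uniform and independent of $X$, that no test running in time $T^2$ distinguishes from the given one with advantage more than $o(1)$. The test sees all of $(X,y)$.

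The square leaves room to simulate an algorithm that runs in time $T$.

**Theorem 1.** *Let $C\ge1$ be an integer.*

*(a) Assume (S). For every $\varepsilon>0$ there are $\theta>0$ and a $(k,\varepsilon,n^{k^\theta})$-hard sequence with $k\to\infty$ and $M=\lceil(k\log n)^C\rceil$.*

*(b) Assume (E). For every $\beta\in(0,1)$ there is $\theta>0$ such that, for infinitely many constants $k$, there is a $(k,k^{-\theta},n^{k^\beta})$-hard sequence with $M=\lceil k^C\log n\rceil$.*

### 2.2 Overview of Our Approach

We use $w$ independent secrets, and each document carries one equation on each secret. An equation has $\kappa=tr$ addresses, split into $t$ groups of $r$. The parity of the secret over a group is a *share*.

For each equation, the document contains a random *pattern* of $t$ bits. When the label is False, the pattern equals the vector of shares noticeably more often than when it is True. A *route* picks one share from each equation, and a task for that route accepts if few of the picked shares match their pattern bits. The best route avoids a match wherever it can. The OR over routes therefore thresholds the number of complete matches, and this reveals the label.

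The pool must be built without knowing the secrets. We confine the addresses on each route to a *window* containing about a $1/q$ fraction of the secret bits, and include a candidate for every possible content of the window. There are $q^r$ windows per route. By contrast, the assumption allows $q^{\Omega(tr)}$ equations per secret bit. A large constant $t$ then gives any desired polynomial gap between the cascade's length and the number of documents.

**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $M,\ n,\ k$ | Numbers of documents, candidates and tasks in the planted cascade |
| $z_1,\dots,z_w\in\{0,1\}^N$ | Independent secrets |
| $t,\ r,\ \kappa=tr$ | Shares per equation, addresses per share, arity |
| $\tau\in[t]^w$ | A route; $\tau_{-b}$ is $\tau$ with coordinate $b$ deleted |
| $q,\ s=t^{w-1}$ | Number of tag values, and number of tags in an address |
| $L=wrN/q$ | Upper bound on the size of a window |
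| $\zeta=1-2\nu$ | Bias of the noise |

## 3 Instance Construction

Fix integers $t,w,q\ge2$, $r\ge1$ and $M\ge3$. Let $N$ be a multiple of $q^s$ with $N\ge2w\kappa^2$. We describe the addresses (Section 3.1), then the documents and candidates (Section 3.2), and then the accurate cascade (Section 3.3).

### 3.1 Aligned Addresses

Identify the address space $[N]$ with
$$[q]^{[t]^{w-1}}\times[N/q^s].$$
An address thus consists of $s$ *tags*, indexed by $[t]^{w-1}$, and one *offset*.

To sample an *address array*, draw the following uniformly and independently:

- a tag $c_{j,\tau}\in[q]$ for each $j\in[r]$ and each route $\tau\in[t]^w$;
- an offset $o_{b,i,j}\in[N/q^s]$ for each $b\in[w]$, $i\in[t]$ and $j\in[r]$.

The $j$th address of share $i$ in equation $b$ is
$$u(b,i,j)=\Big((c_{j,\tau})_{\tau:\,\tau_b=i},\ o_{b,i,j}\Big),$$
where the tag $c_{j,\tau}$ is placed at index $\tau_{-b}$.

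For example, take $t=w=2$ and $r=1$. The four tags form a $2\times2$ matrix. Ignoring offsets, the two addresses of the first equation are its rows, and those of the second are its columns. The rows are independent, and so are the columns. Yet every row shares a tag with every column.

A *slot* is a pair $(\tau,\mathbf c)\in[t]^w\times[q]^r$. It is *active* for an address array if $\mathbf c=(c_{1,\tau},\dots,c_{r,\tau})$, so each route has exactly one active slot. The slot's *window* is
$$W(\tau,\mathbf c)=\big\{(b,u)\in[w]\times[N]:\ \text{the tag of $u$ at index $\tau_{-b}$ is an entry of }\mathbf c\big\}.$$
The window does not depend on the address array, and it has at most $L=wrN/q$ elements.

Call an array *valid* if, within each of its $w$ equations, the $\kappa$ addresses are distinct.

**Lemma 1.**

1. *For each fixed $b$, the map from all the tags and the offsets of equation $b$ to the $\kappa$ addresses of equation $b$ is a bijection onto $[N]^\kappa$. In particular, these addresses are independent and uniform.*
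2. *If $(\tau,\mathbf c)$ is active, then $(b,u(b,\tau_b,j))\in W(\tau,\mathbf c)$ for all $b$ and $j$.*
3. *A sampled array is valid with probability at least $3/4$.*

*Proof.* Fix $b$. The tag $c_{j,\tau}$ occurs exactly once in equation $b$, namely at index $\tau_{-b}$ of $u(b,\tau_b,j)$. Every tag position of that equation is filled in this way. This proves the first two statements. By the first statement and a union bound, some equation repeats an address with probability at most $w\binom\kappa2/N\le1/4$. ∎

### 3.2 Documents and Candidate Tasks

Draw $z_1,\dots,z_w$ independently and uniformly from $\{0,1\}^N$. Generate $M$ documents by independent runs of Algorithm 1 with these secrets.

> **Algorithm 1: Generate a Labeled Document**
>
> 1. Sample an address array, conditioned on being valid.
> 2. Define the shares $x_{b,i}=\bigoplus_{j=1}^r z_b[u(b,i,j)]$.
> 3. For each $b$, set $v_b=x_{b,1}\oplus\dots\oplus x_{b,t}\oplus e_b$, where $e_b$ is an independent noise bit of rate $\nu$.
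> 4. Draw a uniform label $y\in\{0,1\}$.
> 5. For each $b$, independently draw a pattern $a_b\in\{0,1\}^t$, uniformly subject to $a_{b,1}\oplus\dots\oplus a_{b,t}=v_b\oplus y$.
> 6. Return the document, consisting of the address array and $a_1,\dots,a_w$, with label $y$.

**Candidate Tasks.** There is one candidate $(\tau,\mathbf c,g)$ for every slot $(\tau,\mathbf c)$ and every string $g\in\{0,1\}^L$. We read $g$ as an assignment of bits $g(b,u)$ to the elements of $W(\tau,\mathbf c)$, taken in lexicographic order. Surplus bits are ignored.

The candidate accepts a document if its slot is active and
$$\#\Big\{b\in[w]:\ \bigoplus_{j=1}^r g\big(b,u(b,\tau_b,j)\big)=a_{b,\tau_b}\Big\}\ \le\ \mu,\qquad\text{where }\mu=w2^{-t}.$$
By Lemma 1, this expression uses only bits assigned by $g$. The numbers of slots and of candidates are
$$k=t^wq^r,\qquad n=k\,2^L.\tag{1}$$

The table $X$ records which candidates accept which documents. It can be computed from the documents alone, without the secrets or the labels, in time $(nMN)^{O(1)}$ with an absolute constant in the exponent. We write $\mathcal P$ for the resulting distribution of instances.

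### 3.3 The Planted Cascade

For each slot, select a candidate whose string $g$ agrees with the secrets on the window, so that $g(b,u)=z_b[u]$. Let $\pi^*$ be the one-class cascade of these $k$ tasks. Define
$$\varepsilon_0=\exp\!\big(-\zeta^2w/2^{t+2}\big).\tag{2}$$

**Lemma 2.** *Under $\mathcal P$, the cascade $\pi^*$ has error at most $2\varepsilon_0$ with probability at least $1-e^{-\varepsilon_0M/3}$.*

*Proof.* Consider one document. Write $x_b=(x_{b,1},\dots,x_{b,t})$, and let
$$Z=\#\{b:\ x_b=a_b\}$$
be the number of complete matches.

For a route $\tau$, the selected task in its active slot accepts exactly when
$$\#\{b:\ x_{b,\tau_b}=a_{b,\tau_b}\}\le\mu.$$
The left side is at least $Z$ for every route. It equals $Z$ for a route that picks a mismatching coordinate whenever $x_b\ne a_b$. Hence $\pi^*$ answers True if and only if $Z\le\mu$.

Condition on the secrets and on all address arrays. Given $y$ and $e_b$, the vector $x_b\oplus a_b$ is uniform among the $2^{t-1}$ vectors of parity $y\oplus e_b$. It is zero with probability $2^{1-t}$ if $e_b=y$, and it is never zero otherwise. Given $y$, these events are independent across $b$. Therefore $Z$ is binomial, with
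$$\mathbb E[Z\mid y=1]=2\nu\mu=(1-\zeta)\mu,\qquad \mathbb E[Z\mid y=0]=2(1-\nu)\mu=(1+\zeta)\mu.$$

A binomial variable with mean $E$ exceeds its mean by at least $d$ with probability at most $e^{-d^2/(2E+d)}$. It falls short by at least $d$ with probability at most $e^{-d^2/(2E)}$. Taking $d=\zeta\mu$ gives
$$\Pr[Z>\mu\mid y=1]\le e^{-\zeta^2\mu/2},\qquad \Pr[Z\le\mu\mid y=0]\le e^{-\zeta^2\mu/4}.$$
Both bounds are at most $\varepsilon_0$.

Under our conditioning, the errors on different documents are independent, because labels, noise and patterns are drawn afresh. A further Chernoff bound shows that more than $2\varepsilon_0M$ errors occur with probability at most $e^{-\varepsilon_0M/3}$. ∎

## 4 Hardness of the Instances

### 4.1 Reduction from Noisy XOR

Let $\mathcal N$ be the distribution obtained by replacing every $v_b$ in step 3 of Algorithm 1 with an independent uniform bit. The patterns are then uniform, and independent of the addresses and labels. Consequently, under $\mathcal N$ the labels are uniform and independent of $X$.

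**Lemma 3.** *Suppose a test running in time $T'$ distinguishes $\mathcal P$ from $\mathcal N$ with advantage $\gamma$. Then there is a test for noisy $\kappa$-XOR on $N$ variables that uses $2M$ equations, runs in time $T'+(nMN)^{O(1)}$, and has advantage at least $\gamma/(2w)$.*

*Proof.* For $0\le b\le w$, define a hybrid $\mathcal H_b$ as follows. In every document, $v_1,\dots,v_b$ are independent uniform bits, and $v_{b+1},\dots,v_w$ are generated as in Algorithm 1. Thus $\mathcal H_0=\mathcal P$ and $\mathcal H_w=\mathcal N$. Let $p_b$ be the probability that the given test accepts $\mathcal H_b$.

Given $2M$ equations, choose $b\in[w]$ uniformly and draw the secrets $z_{b+1},\dots,z_w$. Process each input equation in three steps.

1. Use its $\kappa$ addresses as the addresses $u(b,i,j)$ of equation $b$. By Lemma 1, they determine all the tags and the offsets of equation $b$.
2. Draw fresh offsets for the other $w-1$ equations. This completes the address array.
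3. Discard the input equation if the array is not valid.

If fewer than $M$ equations remain, reject. Otherwise, turn each of the first $M$ remaining equations into a document. Take $v_b$ to be the input equation's bit. Draw $v_{b'}$ uniformly for $b'<b$, and generate it from $z_{b'}$ with fresh noise for $b'>b$. Perform steps 4–6 of Algorithm 1, compute $X$, and run the given test.

We now identify the distribution this produces. The input addresses are uniform subject to being distinct. By Lemma 1, the first two steps therefore produce an address array conditioned on equation $b$ having distinct addresses. After the third step, the array is conditioned on being valid, exactly as in Algorithm 1.

Each input equation survives independently with probability
$$\frac{\Pr[\text{the array is valid}]}{\Pr[\text{equation $b$ has distinct addresses}]}\ge\frac34,$$
and this ratio does not depend on $b$. Let $\lambda$ be the probability that at least $M$ survive. Hoeffding's inequality gives $\lambda\ge1-e^{-M/4}\ge1/2$.

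Survival depends only on addresses and offsets. It is independent of the secret and the noise, and it has the same law in the planted and null cases. Conditioned on the set of survivors, the retained arrays are independent samples of a valid array. So, when at least $M$ survive, the instance has distribution $\mathcal H_{b-1}$ in the planted case, with the input's secret serving as $z_b$. It has distribution $\mathcal H_b$ in the null case. The advantage is
$$\lambda\,\Big|\frac1w\sum_{b=1}^w(p_{b-1}-p_b)\Big|=\frac{\lambda\,|p_0-p_w|}{w}\ge\frac{\gamma}{2w}.\qquad∎$$

### 4.2 Proof of Theorem 1

In both parts, $t$, $w$ and $r$ are constants. The arity is then constant, and Lemma 3 loses only a constant factor in advantage. Also $\varepsilon_0M\to\infty$, so the conclusion of Lemma 2 holds with probability $1-o(1)$. It remains to choose the parameters so that the error is small enough, and the reduction stays within the equations and time allowed by Assumption 1.

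**Part (a).** Set $t=4AC$. Choose a constant $w\ge2$ with $2\varepsilon_0\le\varepsilon$, which is possible by (2). Set
$$r=s=t^{w-1},\qquad N=q^s,\qquad \Delta=\sqrt q=N^{1/(2s)},\qquad\theta=\frac1{4s},$$
and let $q\to\infty$. The arity is $\kappa=ts\ge A$. By (1), and since $s\ge2$,
$$k=t^wN,\qquad \log n=\log k+wsN/q=O(N/q).$$

*Equations.* Assumption (S) allows
$$N\Delta^{\kappa/A}=N^{1+t/(2A)}=N^{2C+1}$$
equations. The reduction uses $2M=2\lceil(k\log n)^C\rceil=O(N^{2C})$, which is fewer for large $N$.

*Time.* For $T=n^{k^\theta}$,
$$\log(T^2)=2k^\theta\log n=O(q^{1/4}\cdot N/q)=o(N/\Delta).$$
The reduction's overhead is $2^{O(N/q)}$. The total time is thus below $2^{N/\Delta}$ for large $N$. By Lemma 3 and (S), every test running in time $T^2$ has advantage $o(1)$.

**Part (b).** Choose an integer $h\ge3$ with $(h+1)\beta\le h-2$. Set
$$r=1,\qquad \kappa=t=A\big((h+1)C+1\big).$$
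For a sufficiently large constant $w$, set
$$\Delta=t^w,\qquad q=\Delta^h.$$
Then $k=\Delta^{h+1}$. Let $N\to\infty$ through multiples of $q^s$. For large $w$ and $N$,
$$\log n=\log k+wN/q\le 2wN/\Delta^h\le N.$$

*Error.* Let
$$\theta=\frac{\zeta^2}{2^{t+3}(h+1)\ln t},$$
which does not depend on $w$. Since $\ln k=(h+1)w\ln t$, we have $k^{-\theta}=\sqrt{\varepsilon_0}$. This is at least $2\varepsilon_0$ for large $w$.

*Equations.* Assumption (E) allows $N\Delta^{t/A}=N\Delta k^C$ equations. This exceeds $2M=2\lceil k^C\log n\rceil$.

*Time.* For $T=n^{k^\beta}$,
$$\log(T^2)\le 2\Delta^{h-2}\cdot\frac{2wN}{\Delta^h}=\frac{4w}{\Delta}\cdot\frac N\Delta.$$
The logarithm of the overhead is $O(wN/\Delta^h)$ for large $N$, with an absolute implied constant. Since $w/\Delta\to0$ as $w\to\infty$, the total time is below $2^{N/\Delta}$ once $w$ is large enough. Lemma 3 and (E) now apply. Each sufficiently large $w$ gives a different value of $k$. ∎

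## 5 The Cost of Optimization

### 5.1 Oracle Calls

**Corollary 1.** *Assume (S) or (E), and take the corresponding $(k,\varepsilon,T)$-hard sequence from Theorem 1. For every optimizer running in time $T$, with probability $1-o(1)$, its accuracy and its number $Q$ of oracle calls satisfy*
$$\mathrm{accuracy}\le\frac12+\frac{Q}{2M}+M^{-1/3}.\tag{3}$$

*Proof.* We may assume that the optimizer never repeats a query. Under the null distribution, condition on $X$, the optimizer's coins and the answers it received. The $M-Q$ unqueried labels are still independent and uniform. The number of correct predictions is therefore at most $Q$ plus a $\mathrm{Binomial}(M-Q,1/2)$ variable. By Hoeffding's inequality, (3) fails with probability at most $e^{-2M^{1/3}}$.

A test that sees $(X,y)$ can run the optimizer and check (3) within time $T^2$. Hence (3) also fails with probability $o(1)$ on the hard distribution. ∎

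Suppose the optimizer guarantees accuracy $\alpha$ with failure probability $\delta$, as required in [27]. By (3), with probability at least $1-\delta-o(1)$, it calls the oracle on at least a $2\alpha-1-o(1)$ fraction of the documents. At $\alpha=0.9$, this is about 80%.

The bound is asymptotically tight. A system can meet the target by querying slightly more than a $2\alpha-1$ fraction of the documents and guessing on the rest. On these instances, then, the candidates give an efficient optimizer essentially no help, although $k$ of them have accuracy $1-\varepsilon$.

**Filtering Candidates.** The optimizer of [27] discards candidates that do not individually cover a fraction $g$ of the documents at the target accuracy. The hardness in part (a) persists when every candidate meets both conditions on the collection.

To see this, append documents labeled True that all candidates accept, until they make up a fraction $g$ of the collection. A given slot is active on each original document independently, with probability at most $\frac43q^{-r}=o(1)$. By Hoeffding's inequality and a union bound over the $k\le M$ slots, with probability $1-o(1)$ every slot is active on only $o(M)$ original documents. Every candidate then has coverage at least $g$ and accuracy $1-o(1)$ on the documents it accepts. The cascade $\pi^*$ makes no new errors. Applying (3) to the original documents shows that an efficient optimizer still needs the oracle on a $2\alpha-1-g-o(1)$ fraction of the enlarged collection.

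### 5.2 Development Set Size

A learner *tolerates noise $\varepsilon$ with advantage $\gamma$* if it has the following guarantee. It receives $k$ and independent labeled examples from any distribution on $\{0,1\}^n\times\{0,1\}$ on which some monotone disjunction of $k$ variables has error at most $\varepsilon$. With probability at least $2/3$, it outputs a hypothesis of error at most $1/2-\gamma$. The hypothesis may have any form. Time bounds apply both to learning and to evaluating the hypothesis.

**Corollary 2.** *Fix an integer $C\ge1$.*

*(a) Assume (S). No polynomial-time learner with $(k\log n)^C$ examples tolerates any positive constant noise rate with advantage $(k\log n)^{-C}$.*

*(b) Assume (E), and fix $\beta\in(0,1)$. There is $\theta>0$ such that, for infinitely many $k$, no learner with $k^C\log n$ examples and time $n^{k^\beta}$ tolerates noise $k^{-\theta}$ with advantage $0.01$.*

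*Proof.* Turn the learner into an optimizer. Sample documents uniformly with replacement, query their labels, run the learner, and evaluate its hypothesis on all $M$ documents. Stop the computation if it exceeds its time bound. With probability $1-o(1)$, the uniform distribution on the labeled documents satisfies the learner's promise. The optimizer's accuracy is exactly the hypothesis's accuracy under that distribution.

For (a), apply Theorem 1(a) with $4C$ in place of $C$, and write $m=(k\log n)^C$. The optimizer runs in polynomial time, which is eventually below $n^{k^\theta}$. By (3), its advantage is at most $m^{-3}/2+m^{-4/3}<1/m$ with probability $1-o(1)$. This contradicts the learner's guarantee.

For (b), apply Theorem 1(b) with $C+1$ and any $\beta'\in(\beta,1)$. The optimizer runs in time at most $n^{k^{\beta'}}$ for large $k$ and $n$. By (3), its advantage is at most $1/(2k)+o(1)<0.01$ with probability $1-o(1)$, again a contradiction. ∎

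### 5.3 Online Prediction

An online algorithm predicts each label before seeing it. Let $\mathrm{OPT}$ be the number of mistakes made by the best monotone disjunction of $k$ variables on the sequence. Winnow achieves $O(k\cdot\mathrm{OPT}+k\log n)$ mistakes [23, 2, 5].

**Corollary 3.** *Fix an integer $C\ge1$, and consider polynomial-time online algorithms.*

*(a) Under (S), none guarantees at most $R\cdot\mathrm{OPT}+(k\log n)^C$ expected mistakes for a constant $R$.*

*(b) Under (E), there is $\theta'>0$ such that none guarantees at most $k^{\theta'}\mathrm{OPT}+k^C\log n$ expected mistakes.*

*Proof.* Apply Theorem 1 with $C+1$. In (a), take $\varepsilon=1/(8R)$. In (b), take $\theta'=\theta/2$ and $k$ large. In both cases, the claimed guarantee gives at most $M/4$ expected mistakes on every instance that has the promised cascade.

Present the documents in order. Under the null distribution, the number of mistakes is $\mathrm{Binomial}(M,1/2)$, so it exceeds $M/3$ with probability $1-o(1)$. By indistinguishability, the same holds on the hard distribution. There, however, Markov's inequality bounds this probability by $3/4+o(1)$, a contradiction. ∎

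## 6 Related Work

Our results relate to agnostic learning of disjunctions, to trade-offs between time and samples, and to techniques from secret sharing.

**Agnostic Learning of Disjunctions.** Kalai et al. [19] learn disjunctions to constant excess error in time $2^{\widetilde O(\sqrt n)}$. Diakonikolas, Kane and Ren [13] improve this to $2^{\widetilde O(n^{1/3})}$. In polynomial time, Awasthi, Blum and Sheffet [3] achieve an error ratio of roughly $n^{1/3}$.

The closest lower bounds are incomparable with ours. Feldman et al. [17] obtain the same accuracy gap from NP-hardness and allow polynomially many examples, but require the output to be a halfspace. Daniely and Shalev-Shwartz [10] and Daniely and Vardi [11] allow any output and polynomially many examples. Their bounds for disjunctions follow from hardness of DNF learning, and do not give a constant accuracy gap. Daniely [8] obtains the full gap for any output from random XOR, but for the larger class of halfspaces. To our knowledge, ours is the first such gap for disjunctions with unrestricted output. The price is the limit on the number of examples.

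**Computational Sample Complexity.** Decatur, Goldreich and Ron [12] and Servedio [26] show that efficient learners can need many more examples than unrestricted ones, using classes built from cryptographic primitives. Servedio's results include attribute-efficient learning. Daniely, Linial and Shalev-Shwartz [9] prove a polynomial gap for agnostically learning halfspaces over sparse inputs, assuming hardness of refuting random formulas. Our gap exceeds every polynomial in $k\log n$, and the class is that of sparse disjunctions.

**Techniques.** Packing many random constraints into one example is due to Daniely and Shalev-Shwartz [10]. Testing each parity sharing against a single pattern is related to the AND–OR secret sharing studied by Bogdanov et al. [7]. Our windows resemble the key predistribution schemes of Blom [4] and Blundo et al. [6], in which each party holds one slice of a multivariate secret. The step specific to our reduction is the address array of Section 3.1. It aligns every route at once while leaving each equation uniformly random.

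## 7 Conclusion

Under the subexponential noisy XOR assumption, an arbitrarily small constant disagreement with the oracle prevents efficient optimizers from building accurate predictors out of $\mathrm{poly}(k,\log n)$ labels. This holds for the simplest cascades and for every form of output. A general guarantee for an optimizer must therefore use further structure in its candidates, a larger label budget, or superpolynomial time.

The result is asymptotic. Its pools are far larger than its collections, and its constants are large, so it does not contradict the savings measured in [27]. It also does not settle whether noisy disjunctions can be weakly learned from $\mathrm{poly}(n)$ examples.
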